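# A LOWER BOUND FOR PROJECTED DESCENT METHODS IN PARABOLIC BOUNDARY CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound from below the length of the global phase of projected trust region and line search methods for bound constrained boundary control of the one-dimensional heat equation. The methods considered are deterministic, learn about the constraints only by projecting trial points, and discard every projection whose objective value exceeds a cutoff $\Gamma$. All other computation, including exact Newton solves, is free. For every $C^2$ boundary nonlinearity with bounded first and second derivatives, we give a target and a warm start with the following property. For some discontinuous lower constraint, depending on the method, at least $c\,\Gamma^{-1/4}$ trials are needed to reduce the objective by three percent, although it can be reduced by a factor of 16. For the trust region method of Kelley and Sachs this means $c\,\alpha^{-1/4}$ objective evaluations, where $\alpha$ is the control cost. In this model, and for our family of constraints, the exponent is sharp once $\Gamma$ exceeds a fixed multiple of $\alpha$.

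**Key words.** Trust region methods, projected Newton methods, optimal control, oracle complexity

**AMS subject classifications.** 49K20, 49M15, 65K10, 90C60

## 1. Introduction

In this paper we show that globalizing a projected Newton method by tests for decrease has a cost that better linear algebra cannot remove. The setting is the control problem of Kelley and Sachs [9]. Their algorithm solves an unconstrained trust region problem by Steihaug's CG iteration [13], projects the step, and tests the objective. A smoothing step is then projected and tested in a similar way. Their global theorem gives convergence to stationarity, without a rate.

The Hessian is a compact perturbation of $\alpha I$, so the linear systems are cheap. One may therefore hope that the constrained problem is almost as easy as the unconstrained one. The computations in [9] hint at a difference: the trust region radius stays at $5$ without constraints and falls to $0.02$ with them.

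We prove that no estimate of the work that is uniform over $L^\infty$ constraints and initial iterates can be better than $\alpha^{-1/4}$. This holds for every deterministic method that sees the constraints only through projected trial points and discards those that raise the objective above a fixed multiple of its initial value. Preconditioning, memory, and other rules for the radius or the smoothing step do not help. The result includes affine boundary conditions, for which one Newton step solves the unconstrained problem. The target and the initial iterate are fixed, and the initial iterate attains the target. The lower constraint takes finitely many values and depends on $\alpha$ and on the method. For the family of constraints that we use, we also prove a matching upper bound when the allowed multiple is large enough.

Upper complexity bounds for projected Newton-CG methods are given in [15]. The lower bounds in [4] and [11] are obtained by designing the objective, which is impossible here because the objective is prescribed and known to the method. Growth of iteration counts under mesh refinement is studied in [12] for the primal-dual active set method on obstacle problems.

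The closest result we know is [16], which bounds from below the number of projections needed when the objective is known. There the objective is nonconvex and the feasible set is a rotated convex set of high dimension. That model gives nothing for boxes, because two unrestricted projections reveal a box. Our bound comes from the test for decrease, and it holds also for strongly convex objectives.

Like [11] and [16], we use a resisting oracle. Suppose that a step goes a distance $\delta$ beyond the values known to be feasible. The oracle can block it on a set of measure $m$. This moves the terminal state by about $m\delta$ and spoils the step if $m\delta\gg\sqrt\Gamma$. The difficulty is that a method may anticipate this effect, so that blocking a later step makes an earlier, discarded step acceptable. We use Hall's marriage theorem [7] to keep all answers consistent.

The problem is to minimize

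$$f(u)=\frac12\|S(u)-z\|_2^2+\frac\alpha2\|u\|_2^2,\qquad 0<\alpha\le1, \tag{1.1}$$

where $S(u)=y(u;T,\cdot)$ and $y=y(u;t,x)$ solves, on $(0,T)\times(0,1)$,

$$y_t=y_{xx},\quad y(0,\cdot)=y_0,\quad y_x(t,0)=0,\quad y_x(t,1)=g(y(t,1))+u(t). \tag{1.2}$$

We assume throughout that $y_0\in C[0,1]$, that $g\in C^2(\mathbb R)$, and that $g'$ and $g''$ are bounded. The gradient is

$$\nabla f(u)=\alpha u+S'(u)^*(S(u)-z).$$

Here $S'(u)w=\zeta(T,\cdot)$, where $\zeta$ solves the heat equation with zero initial data and

$$\zeta_x(t,0)=0,\qquad \zeta_x(t,1)=g'(y(u;t,1))\,\zeta(t,1)+w(t). \tag{1.3}$$

Given an initial iterate with $|u_0|\le1$, we consider the constraints

$$a\le u\le 3,\qquad a\in\mathcal B=\{a\in L^\infty(0,T)\mid -1\le a\le u_0\}. \tag{1.4}$$

The projection and the stationarity measure are

$$\mathcal P_av=\min(3,\max(a,v)),\qquad \sigma(u)=\|u-\mathcal P_a(u-\nabla f(u))\|_2 .$$

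We write $|E|$ for the measure of a set and $\chi_E$ for its characteristic function. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $g$, $y_0$, and $T$. We have not tried to optimize them.

## 2. Algorithms

### 2.1. Methods with a Cutoff

**Definition 2.1.** *Let $\Gamma\ge f(u_0)$. A* method with cutoff $\Gamma$ *is a deterministic rule that knows all the data except $a$. It submits measurable functions $v_1,v_2,\dots$, called* trials, *each chosen from the earlier answers. If $f(\mathcal P_av_k)\le\Gamma$, the answer is the function $\mathcal P_av_k$, and this point is* retained. *Otherwise the answer is only that the trial was* discarded. *We count $u_0$ as retained. The iterates of the method are retained points.*

A program has $a$ in memory, of course. The definition restricts only the use that is made of it. Between trials a method may evaluate $f$ and its derivatives anywhere and solve any problem that does not involve $a$. It need not be monotone below $\Gamma$.

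Two kinds of method fall outside the definition. The first kind reads $a$ directly, as interior point methods do. The second kind uses projections with large objective values, as dual methods and interpolating line searches do.

### 2.2. The Trust Region Algorithm

We recall the features of Algorithm `trmin` of [9] that we need. Termination tests are omitted, since they only truncate the sequence. The parameters $\mu_0,\mu_4,\beta$ lie in $(0,1)$, and the radius $\Delta$ is at most $\Delta_{max}$.

**Algorithm 2.2.** One iteration of `trmin`, from $u_c$ to $u_+$.

1. Choose $\epsilon>0$. Let $\mathcal A$ be the set where $u_c$ lies on a constraint and $u_c-\alpha^{-1}\nabla f(u_c)$ violates that constraint by at least $\epsilon$. Let $\mathcal I$ be the complement of $\mathcal A$.
2. Compute a step $d$ with $\|d\|_2\le\Delta$ by truncated CG on the quadratic model restricted to $\mathcal I$. Set $u_t=\mathcal P_a(u_c+d)$ and $\hat\lambda=\min(1,\Delta/\|\nabla f(u_c)\|_2)$. If
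$$f(u_t)-f(u_c)\le-\mu_0\,\sigma(u_c)\,\|u_c-\mathcal P_a(u_c-\hat\lambda\nabla f(u_c))\|_2 \tag{2.1}$$
fails, reduce $\Delta$ and repeat. Otherwise the ratio of actual to predicted reduction determines how $\Delta$ changes and whether to repeat or to set $u_{1/2}=u_t$. The radius changes by fixed factors, and it is not increased after a reduction in the same iteration.
3. Let $u_+$ be the first of the points $\mathcal P_a(u_{1/2}-\beta^j\alpha^{-1}\nabla f(u_{1/2}))$, $j=0,1,\dots$, for which
$$f(u_+)-f(u_{1/2})<\mu_4\,(f(u_c)-f(u_{1/2})). \tag{2.2}$$

The number $\epsilon$, the CG tolerance, and the preconditioner may be any deterministic functions of the iterates and their values of $\sigma$.

## 3. Complexity Results

### 3.1. Estimates for the State

We need null controllability of the heat equation. It goes back to [6], and smooth controls for our boundary conditions are constructed in [10].

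**Theorem 3.1.** *For every $e_0\in L^2(0,1)$ there is $k\in C^1[T/2,T]$ with $\|k\|_{C^1}\le C\|e_0\|_2$ such that the solution of*
$$e_t=e_{xx},\quad e(T/2,\cdot)=e_0,\quad e_x(t,0)=0,\quad e_x(t,1)=k(t)$$
*vanishes at time $T$.*

The norm bound follows from existence and the open mapping theorem, since the admissible pairs $(e_0,k)$ form a closed subspace of $L^2\times C^1$.

**Lemma 3.2.** *Let $u,w\in L^\infty(0,T)$ and $e=y(u+w)-y(u)$. Then*

$$|e(t,x)|\le C\int_0^t\frac{|w(s)|}{(t-s)^{1/2}}\,ds,\qquad \|e(T,\cdot)\|_2\le C\int_0^T\frac{|w(s)|}{(T-s)^{1/4}}\,ds. \tag{3.1}$$

*If $w_j$ is bounded in $L^\infty$ and tends weakly to zero, then $S(u+w_j)\to S(u)$ in $L^2$. Finally, there are $\rho>0$ and $\varphi$ with $\|\varphi\|_2\le1$, depending only on $g$ and $T$, such that*

$$(S(u+w)-S(u),\varphi)\ge\rho\int_0^Tw\,dt\quad\text{whenever } w\ge0. \tag{3.2}$$

*Proof.* We have $e_x(t,1)=\gamma(t)e(t,1)+w(t)$ with $|\gamma|\le\bar\gamma=\|g'\|_\infty$. Hence

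$$e(t,x)=\int_0^tG(t-s,x)\,[w(s)+\gamma(s)e(s,1)]\,ds, \tag{3.3}$$

where $G(t,x)=1+2\sum_{n\ge1}e^{-n^2\pi^2t}\cos n\pi(1-x)$. On $(0,T]$ this kernel satisfies $|G|\le Ct^{-1/2}$ and $\|G(t,\cdot)\|_2\le Ct^{-1/4}$.

At $x=1$, (3.3) is a weakly singular Volterra equation, and its Neumann series gives the first estimate in (3.1) there. Substitution into (3.3) gives both estimates in general.

The same series gives $\|e(\cdot,1)\|_\infty\le C\|G(\cdot,1)*w\|_\infty$. The maps $w\mapsto G(\cdot,1)*w$ and $w\mapsto(G*w)(T,\cdot)$ are compact from $L^3$ into $C[0,T]$ and $L^2(0,1)$, respectively. This proves the second assertion.

For the last one, choose $\kappa\in[0,\pi/2)$ with $\kappa\tan\kappa=\bar\gamma$ and put $\varphi(x)=\cos\kappa x$. If $w\ge0$, then $e\ge0$ by the comparison principle. Integration by parts gives

$$\frac d{dt}(e,\varphi)+\kappa^2(e,\varphi)=\varphi(1)\,[w+(\gamma+\bar\gamma)e(t,1)]\ge\varphi(1)\,w .$$

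Thus (3.2) holds with $\rho=e^{-\kappa^2T}\cos\kappa$. □

By (3.1), $S$ is Lipschitz continuous in $L^2$. Consequently

$$\big|\sqrt{f(u)}-\sqrt{f(u')}\big|\le C\|u-u'\|_2,\qquad \|\nabla f(u)\|_2\le C\sqrt{f(u)}. \tag{3.4}$$

### 3.2. The Lower Bound

The initial iterate is a short pulse, and the target is the state that it produces:

$$u_0=\chi_{(0,\omega)},\qquad z=S(u_0),\qquad 0<\omega\le T/4. \tag{3.5}$$

Then $f(u_0)=\alpha\omega/2$. The first lemma says that a method with a cutoff cannot lower the pulse quickly.

**Lemma 3.3.** *Assume (3.5). Let $Q\ge1$ be an integer and let $m,\delta>0$ satisfy*

$$Qm\le\omega/100,\qquad Q\delta\le1/100,\qquad \rho\,m\,\delta>2\sqrt{2\Gamma}. \tag{3.6}$$

*For every method with cutoff $\Gamma$ there is $a\in\mathcal B$, taking finitely many values, such that*

1. *$a=-1$ outside a subset of $(0,\omega)$ of measure at most $\omega/100$;*
2. *every point $u$ retained in the first $Q$ trials satisfies $\|u\|_2^2>0.97\,\omega$.*

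*Proof.* Truncating a trial to $[-1,3]$ does not change its projection. We may therefore assume that $-1\le v\le3$, so that $\mathcal P_av=\max(a,v)$. Put

$$J(u)=(S(u)-z,\varphi),\qquad\tau=\sqrt{2\Gamma}.$$

A trial with $|J(\max(a,v))|>\tau$ is discarded. By (3.2), $J$ is nondecreasing in $u$.

We construct $a$ while answering the trials. The state of the construction is a function $a$, an undecided set $W\subset(0,\omega)$ on which $a=-1$, and a level $\ell\le1$. Initially $a\equiv-1$, $W=(0,\omega)$, and $\ell=1$.

A *completion* is a function that equals $a$ outside $W$ and lies between $-1$ and $\ell$ on $W$. Thus $a$ itself is the smallest completion. Every change made below shrinks the set of completions.

Each trial is classified as *settled* or *open*. After each answer the following will hold.

- (i) The answer given to a settled trial is correct for every completion.
- (ii) Every open trial $v$ was declared discarded and has $J(\max(a,v))<-\tau$.
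- (iii) Every retained point is at least $\ell$ on $W$.
- (iv) If $n$ trials are settled, then $|W|\ge\omega-nm$ and $\ell\ge1-n\delta$.

These statements hold initially. For an open trial define, with the current $W$ and $\ell$,

$$D(v)=\{t\in W\mid v(t)<\ell-\delta\}.$$

When a new trial arrives, we add it to the open trials and perform two steps.

*Step 1.* Suppose that some nonempty family $\mathcal F$ of open trials satisfies

$$\Big|\bigcup_{v\in\mathcal F}D(v)\Big|<m\,\#\mathcal F. \tag{3.7}$$

Delete this union from $W$ and lower $\ell$ by $\delta$, leaving $a$ unchanged. Every $v\in\mathcal F$ now satisfies $v\ge\ell$ on $W$, so its projection is the same for all completions.

For the earlier members of $\mathcal F$, the answer already given is correct by (ii). If the new trial belongs to $\mathcal F$, give it the answer that is correct for $a$. If it is retained, it satisfies (iii). Declare all members of $\mathcal F$ settled; (iv) is preserved by (3.7). Repeat until no family satisfies (3.7).

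*Step 2.* The remaining open trials satisfy Hall's condition. Hence there are pairwise disjoint sets

$$E(v)\subset D(v),\qquad |E(v)|=m,$$

one for each open trial. To obtain this form of Hall's theorem, partition $W$ into the finitely many pieces generated by the sets $D(v)$. The max-flow min-cut theorem distributes the measures of these pieces among the trials, and each piece can be cut accordingly.

If the new trial is still open, declare it discarded. Then, as long as some open trial $v$ has $J(\max(a,v))\ge-\tau$, set $a=\ell$ on $E(v)$, delete $E(v)$ from $W$, and declare $v$ settled.

We check (i) for such a $v$. By disjointness, $E(v)$ was still contained in $W$. On this set $\max(a,v)$ therefore rises from $v$ to $\ell$, that is, by at least $\delta$. By (3.2) and (3.6), the new value of $J(\max(a,v))$ is at least $-\tau+\rho m\delta>\tau$. It is no smaller for any completion, so $v$ is discarded for all of them.

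This operation may move other open trials into the range $J\ge-\tau$, and they are then treated in the same way. Each operation settles one trial and removes measure $m$ from $W$. Hence the loop ends, and (i)–(iv) then hold.

After $Q$ trials we keep the current $a$. All answers are correct for it, by (i) and (ii). Since the method is deterministic, its run on this $a$ is the run just constructed. By (iv) and (3.6), $|W|\ge0.99\,\omega$ and $\ell\ge0.99$. This gives the first assertion. The second follows from (iii), because $0.99^3>0.97$. □

The second lemma says that the pulse has to be lowered, even if one asks only for an approximately stationary point.

**Lemma 3.4.** *Assume (3.5), with $\omega$ sufficiently small in terms of $g$, $y_0$, and $T$. Let $a\in\mathcal B$ equal $-1$ outside a set $E\subset(0,\omega)$ with $|E|\le\omega/100$. Then the minimum of $f$ subject to (1.4) is at most $f(u_0)/16$. Moreover, every feasible $u$ with $f(u)\le f(u_0)$ and $\|u\|_2^2\ge0.97\,\omega$ satisfies $\sigma(u)\ge c\,\alpha\omega$.*

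*Proof.* The constants in this proof do not depend on $\omega$.

On $(0,T/2)$ put $\tilde u=2\chi_E$ and $e=y(\tilde u)-y(u_0)$. There $|\tilde u-u_0|=\chi_{(0,\omega)}$, so (3.1) gives $\|e(T/2,\cdot)\|_\infty\le C\omega$. Continue $e$ to $[T/2,T]$ with the flux $k$ of Theorem 3.1. On that interval $|k|+|e|\le C\omega$, and we define

$$\tilde u(t)=k(t)+g(y(u_0;t,1))-g\big(y(u_0;t,1)+e(t,1)\big).$$

Then $y(\tilde u)=y(u_0)+e$ on all of $[0,T]$, so $S(\tilde u)=z$. Also $|\tilde u|\le C\omega$ on $(T/2,T)$. For small $\omega$ it follows that

$$a+\tfrac12\le\tilde u\le3-\tfrac12,\qquad \|\tilde u\|_2^2\le\frac\omega{25}+C\omega^2\le\frac\omega{16}. \tag{3.8}$$

Thus $\tilde u$ is feasible and $f(\tilde u)\le f(u_0)/16$.

Now let $u$ be as in the second assertion. Then $\|u\|_2^2\le\omega$. Since $|\tilde u-u|\le4$, we have $\|\tilde u-u\|_3\le C\omega^{1/3}$. By (3.1) and Hölder's inequality, $\zeta=y(\tilde u)-y(u)$ satisfies $|\zeta|\le C\omega^{1/3}$. The remainder

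$$r(t)=g(y(\tilde u;t,1))-g(y(u;t,1))-g'(y(u;t,1))\,\zeta(t,1)$$

therefore satisfies $|r|\le C\omega^{2/3}$.

Put $\hat u=\tilde u+r$. For small $\omega$, (3.8) shows that $\hat u$ is feasible and that $\|\hat u\|_2\le\sqrt\omega/2$. The function $\zeta$ solves (1.3) with $w=\hat u-u$. Hence $S'(u)(\hat u-u)=z-S(u)$, and

$$(\nabla f(u),\hat u-u)=-\|S(u)-z\|_2^2+\alpha(u,\hat u-u)\le-0.47\,\alpha\omega. \tag{3.9}$$

Let $\bar u=\mathcal P_a(u-\nabla f(u))$. The variational inequality for the projection gives

$$(\nabla f(u),\hat u-\bar u)\ge(u-\bar u,\hat u-\bar u)\ge-4\sqrt T\,\sigma(u).$$

By (3.4), $(\nabla f(u),\bar u-u)\ge-C\sigma(u)$. Adding these two inequalities and comparing with (3.9) finishes the proof. □

We now fix an $\omega$ for which Lemma 3.4 holds and $T/\omega$ is an integer. Our main result follows.

**Theorem 3.5.** *Assume (3.5). There is $c>0$ with the following property. For every $\alpha\in(0,1]$, every $\Gamma\ge f(u_0)$, and every method with cutoff $\Gamma$, there is $a\in\mathcal B$ such that*

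$$\min_{a\le u\le3}f(u)\le\tfrac1{16}f(u_0),$$

*while every point $u$ retained in the first $\lfloor c\,\Gamma^{-1/4}\rfloor$ trials satisfies*

$$f(u)>0.97\,f(u_0).$$

*Those of these points for which $f(u)\le f(u_0)$ also satisfy $\sigma(u)\ge c\,\alpha$.*

*Proof.* Let $Q=\lfloor c\,\Gamma^{-1/4}\rfloor$. If $Q=0$, take $a\equiv-1$ and apply Lemma 3.4. Otherwise put $m=\omega/(100Q)$ and $\delta=1/(100Q)$. Then (3.6) holds if $c^2<\rho\omega/(3\cdot10^4)$. The assertions follow from Lemmas 3.3 and 3.4 and from $f(u)\ge\alpha\|u\|_2^2/2$. □

Since $\sigma(u_0)\le\|\nabla f(u_0)\|_2=\alpha\sqrt\omega$, the stationarity measure stays above a fixed fraction of its initial value.

**Corollary 3.6.** *Assume (3.5). For each $\alpha\in(0,1]$ there is $a\in\mathcal B$ for which* `trmin` *evaluates $f$ at least $c\,\alpha^{-1/4}$ times before it reaches an iterate with $f(u)\le0.97f(u_0)$ or $\sigma(u)<c\,\alpha$.*

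*Suppose in addition that $g$ is affine, that $\mu_0\le1/2$, and that CG is unpreconditioned and takes at least one step. Then the number of outer iterations is at least $c'\alpha^{-1/4}/\log(2/\alpha)$, where $c'$ depends also on the initial radius and the fixed algorithmic parameters.*

*Proof.* We show that `trmin` is a method with cutoff $\Gamma=Cf(u_0)$. By (2.1) and (2.2), $f(u_{1/2})\le f(u_c)$ and $f(u_+)\le f(u_c)$. A point with $f>\Gamma$ thus fails the test in step 2 or step 3, and the algorithm makes no other use of it.

Begin each iteration with the additional trial $u_c-\nabla f(u_c)$. By (3.4), its projection $\bar u$ satisfies $f(\bar u)\le Cf(u_c)\le\Gamma$, so it is retained. It determines $\sigma(u_c)$ and the set

$$\mathcal A=\{t\mid\bar u(t)=u_c(t),\ |\nabla f(u_c)(t)|\ge\alpha\epsilon\}.$$

It also determines the projection in (2.1), which is the truncation of $u_c-\hat\lambda\nabla f(u_c)$ to the interval between $u_c$ and $\bar u$. There is no other use of $a$. The number of trials is at most twice the number of evaluations of $f$, so Theorem 3.5 gives the first assertion.

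If $g$ is affine, then $f$ is quadratic, and $\|\nabla^2f\|\le L$ with $L\ge1$ independent of $\alpha$. Actual and predicted reduction agree, so the radius is reduced only when (2.1) fails.

Suppose that $\lambda=\Delta/\|\chi_{\mathcal I}\nabla f(u_c)\|_2<1/L$. Then the first CG step leaves the trust region, and $u_t=\mathcal P_a(u_c-\lambda\nabla f(u_c))$. Therefore

$$f(u_t)-f(u_c)\le-\frac{\|u_t-u_c\|_2^2}{2\lambda}\le-\frac12\,\sigma(u_c)\,\|u_t-u_c\|_2 .$$

Since $\hat\lambda\le\lambda$, this implies (2.1).

Now $\|\chi_{\mathcal I}\nabla f(u_c)\|_2\ge\sigma(u_c)$. So the radius stays above a fixed multiple of $\alpha$ as long as $\sigma\ge c\alpha$. The test (2.2) succeeds as soon as $\beta^j/\alpha\le1/L$. Each iteration thus contains $O(\log(2/\alpha))$ trials, which proves the second assertion. □

The first assertion holds in the same way for the projected Newton method of Bertsekas [2], with its Armijo rule along the projection arc. That method also needs the set where $u_c$ is within $\epsilon\le\sigma(u_c)$ of $a$. The trial $u_c-2\epsilon$ reveals this set, and it is retained by (3.4).

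### 3.3. Exact Searches and Meshes

The method of [5] searches along a projected path for a generalized Cauchy point. Such a search inspects a continuum of points, which is one reason that [9] avoids it. Making these searches available does not change the exponent.

By a *search* we mean a family $v_\lambda$, $0\le\lambda\le1$, such that $v_0$ is a retained point and $\lambda\mapsto v_\lambda(t)$ is continuous and monotone for each $t$. The answer consists of all points $\mathcal P_av_\lambda$ for which $f(\mathcal P_av_{\lambda'})\le\Gamma$ on $0\le\lambda'\le\lambda$. All of these points are retained.

**Proposition 3.7.** *Theorem 3.5 remains true, with a smaller $c$, if searches are allowed and each counts as one trial.*

*Proof.* We extend the construction in Lemma 3.3. By (iii), $v_0\ge\ell$ on $W$. For $t\in W$ let $\lambda(t)$ be the first parameter at which $v_\lambda(t)=\ell-\delta$, with $\lambda(t)=\infty$ if there is none.

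If $|\{\lambda(t)<\infty\}|\le m$, delete this set from $W$ and lower $\ell$ by $\delta$. The whole projected path is then independent of the completion. We answer correctly and settle the search.

Otherwise choose $\bar\lambda\le1$ and a set $D$ with

$$|D|=m,\qquad\{\lambda(t)<\bar\lambda\}\subset D\subset\{\lambda(t)\le\bar\lambda\}.$$

Then $v_{\bar\lambda}\le\ell-\delta$ on $D$, and $v_\lambda\ge\ell-\delta$ on $W\setminus D$ for $\lambda\le\bar\lambda$. Treat $v_{\bar\lambda}$ as an open trial, with $D$ in place of $D(v_{\bar\lambda})$.

Any family satisfying (3.7) contains an earlier open trial, because $|D|=m$. If there is such a family, perform Step 1 once, settle only its earlier members, and start again with the same search. This happens finitely often.

If there is no such family, perform Step 2. Afterwards $|J(\max(a,v_{\bar\lambda}))|>\tau$. Delete $D$ from $W$ and lower $\ell$ by $\delta$. The projected path up to $\bar\lambda$ is now independent of the completion, and the search stops by $\bar\lambda$. We answer correctly and settle it.

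Properties (i)–(iii) persist, and (iv) holds with $2m$ in place of $m$. It remains to halve $m$ in the proof of Theorem 3.5. □

The bound also survives discretization of the control. Let the state equation be solved exactly, and let controls, trials, and constraints be piecewise constant on a uniform mesh whose width $h$ divides $\omega$. For small $h$, choose $m\in[\omega/(200Q),\omega/(100Q)]$ to be a multiple of $h$. Lemma 3.3 then holds with Hall's theorem applied to cells.

The functions $\tilde u$ of Lemma 3.4 are equicontinuous on $[T/2,T]$, by (3.3) and the $C^1$ bound on $k$. Their cell averages are feasible and converge in $L^2$, uniformly in $a$. Hence, on all such meshes with $h\le h_0(\alpha)$, the assertions of Theorem 3.5 about function values hold with a smaller $c$ and with $1/15$ in place of $1/16$.

### 3.4. Sharpness of the Exponent

The next theorem shows that no larger exponent can be proved for Definition 2.1 and the constraints (1.4). Its method is not meant for computation. The dyadic count in the proof is the one used for adaptive partitions by Birman and Solomjak [3].

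**Theorem 3.8.** *Let $|u_0|\le1$, $z\in L^2(0,1)$, and $\Gamma\ge\max(32f(u_0),\,9T\alpha)$. There is a method with cutoff $\Gamma$ that, for every $a\in\mathcal B$, retains a global minimizer after at most $C(1+\Gamma^{-1/4})$ trials.*

*Proof.* We determine the depth $b=u_0-a\in[0,2]$ exactly. A global minimizer exists, by weak compactness and Lemma 3.2, and can then be submitted as the last trial.

Divide $(0,T)$ into $2n$ equal intervals, grouped in consecutive pairs. Let $\pi$ interchange the two intervals of each pair by translation. For $0\le q\le2$ put

$$v[q]=u_0-q+q\circ\pi .$$

For any sequence of such functions $q$, the differences $q\circ\pi-q$ tend weakly to zero as $n\to\infty$. By Lemma 3.2 we may fix $n$ so that

$$\|S(v[q])-S(u_0)\|_2\le\sqrt\Gamma/4\quad\text{for all }0\le q\le2 .$$

Let $E$ be the union of the odd-numbered intervals. We find $b$ on $E$; the even-numbered intervals are treated in the same way.

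Suppose that $\min(b,r)$ is known on $E$, and let $I=[r,r')\subset[0,2)$. Set $q=b$ on $E\cap\{b<r\}$, $q=r'$ on the rest of $E$, and $q=0$ elsewhere. Submit $v=v[q]$. Off $E$ we have $u_0\le v\le3$, and on $E$ we have $\mathcal P_av=u_0-\min(b,r')$. If the trial is retained, we have learned $\min(b,r')$ on $E$.

Moreover, $0\le\mathcal P_av-v\le|I|\,\chi_{\{b\in I\}}$. Put

$$\nu(I)=\int_{\{b\in I\}}(T-t)^{-1/4}\,dt .$$

Since $\|S(u_0)-z\|_2\le\sqrt\Gamma/4$, (3.1) gives

$$\|S(\mathcal P_av)-z\|_2\le\sqrt\Gamma/2+C\,|I|\,\nu(I).$$

Also $\alpha\|\mathcal P_av\|_2^2\le9T\alpha\le\Gamma$. So the trial can be discarded only if $|I|\,\nu(I)>c\sqrt\Gamma$.

Start with $I=[0,2)$. Whenever a trial is discarded, apply the procedure recursively to the left half of $I$ and then to the right half. The measure $\nu$ has total mass at most $C$. Among the $2^i$ dyadic intervals of length $2^{1-i}$, at most $C2^{-i}\Gamma^{-1/2}$ can therefore cause a discard. The total number of discards is at most

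$$\sum_{i\ge0}\min\big(2^i,\;C2^{-i}\Gamma^{-1/2}\big)\le C\,\Gamma^{-1/4}.$$

Each discard creates two further trials, and the result follows. □

For the data (3.5) and $9T\alpha\le\Gamma\le1$, the optimal worst-case number of trials is thus of the exact order $\Gamma^{-1/4}$. This is so whether the goal is a three percent decrease or an exact minimizer.

We leave open the exponent when both constraints are unknown. For affine $g$ it lies between $1/4$ and $1/2$. Indeed, the accelerated projected gradient method [1, Theorem 10.42] keeps $f\le2f(u_0)$ and reduces the optimality gap by any fixed factor in $O(\alpha^{-1/2})$ trials. We make no claim about randomized methods.

## 4. An Example

Theorem 3.5 describes a cost of the globalization, not of the control problem. To see this, take $g=0$ and the data (3.5). We combine three standard tools: piecewise Taylor approximation of the kernel, the dual formulation used in [8] and [14], and the ellipsoid method [11].

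**Proposition 4.1.** *Let $g=0$, assume (3.5), and let $0<\varepsilon\le1/2$. For every $a\in\mathcal B$, a feasible point with $f(u)-\min f\le\varepsilon\alpha$ can be computed with $O(\log^5(1/(\varepsilon\alpha)))$ projections and polylogarithmically many inner products and vector and scalar operations.*

*Proof.* Here $S(u)-z=A(u-u_0)$, where $Aw=\int_0^TG(s,\cdot)\,w(T-s)\,ds$. The map $s\mapsto G(s,\cdot)$ is holomorphic for $\operatorname{Re}s>0$, with $L^2$ norm at most $C(\operatorname{Re}s)^{-1/4}$ when $|s|\le2T$.

On each interval $[2^{-i-1}T,2^{-i}T]$, $0\le i<p$, replace $G$ by the first $p$ terms of its Taylor series at the midpoint. Cauchy's estimate, on the disc whose radius is the length of the interval, bounds the error by $C2^{-p}s^{-1/4}$. On $(0,2^{-p}T)$ replace $G$ by zero. The resulting operator $A_p$ has rank at most $p^2$, and the Hilbert–Schmidt norm gives $\|A-A_p\|\le C2^{-p/4}$. With $p=O(\log(1/(\varepsilon\alpha)))$, replacing $A$ by $A_p$ changes $f$ by at most $\varepsilon\alpha/4$ on the feasible set.

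For $\xi$ in the range of $A_p$, put $u(\xi)=\mathcal P_a(-\alpha^{-1}A_p^*\xi)$ and

$$\Phi(\xi)=\tfrac12\|\xi\|_2^2-(\xi,A_p(u(\xi)-u_0))-\tfrac\alpha2\|u(\xi)\|_2^2 .$$

The function $\Phi$ is strongly convex with modulus one, and $\nabla\Phi(\xi)=\xi-A_p(u(\xi)-u_0)$. Its minimizer satisfies $\|\xi^*\|_2\le C$, and $u(\xi^*)$ solves the modified problem. One projection gives both $\Phi$ and $\nabla\Phi$.

In dimension at most $p^2$, the ellipsoid method reaches $\Phi(\xi)-\Phi(\xi^*)\le\theta$ in $O(p^4\log(C/\theta))$ steps. Then $\|u(\xi)-u(\xi^*)\|_2\le C\sqrt\theta/\alpha$. Since $f$ is Lipschitz continuous on the feasible set, the choice $\theta=c\,\varepsilon^2\alpha^4$ suffices. □

On this family of problems the dual method needs polylogarithmic work in $1/\alpha$, while `trmin` needs a power of $1/\alpha$ in the worst case. By Theorem 3.5, the dual method must pay for this in objective values. A deterministic method that sees $a$ only through $Q$ projections, and always finds among them a point three percent better than $u_0$, must for some $a$ use a projection with objective value at least $cQ^{-4}$, provided that $cQ^{-4}\ge f(u_0)$. This level does not depend on $\alpha$, although the iteration starts from the value $\alpha\omega/2$.
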